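# The Detection Boundary for the Composite Null Hypothesis of No Mediation Pathway

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $J$ mediators may affect one another, the hypothesis that no pathway leads from the exposure to the outcome is a union of $2^J$ null cases. We determine how strong mediation must be for a valid test to detect it in the Gaussian linear structural equation model. For $k$ pathways we obtain a detection boundary with sharp constants. It has three phases, which change at $k=J$ and $k=J^{5/4}$ and end at $k=J^{3/2}$. For arbitrarily weak pathways, the total noncentrality required is $J^{3/2}$ up to logarithms, compared with $J$ when the null case is known. A single test attains all of these limits. It controls the type I error in finite samples over the whole composite null, has no tuning parameter, and is computed by semidefinite programming. The joint significance test with a Bonferroni correction misses the boundary whenever $k$ grows polynomially.

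**Keywords:** Mediation analysis, Structural equation model, Composite hypothesis, Detection boundary, Minimum cut

## 1. Introduction

Mediation analysis asks whether an exposure $S$ acts on an outcome $Y$ through intermediate variables. With one mediator, the null hypothesis is $\alpha_S\beta_M=0$, where the two coefficients belong to the links $S\to M$ and $M\to Y$. The analyst does not know which link is absent. The joint significance (JS) test protects against both possibilities, and it is conservative when both links are absent.

Much recent work tries to recover the lost power. He, Song and Xu (2024) proposed a bootstrap that adapts to the null case. Miles and Chambaz (2021) and van Garderen and van Giersbergen (2021) enlarged the JS rejection region. Dai et al. (2022), Liu et al. (2022) and Liu and Lin (2026) studied large collections of such hypotheses. For mediators that affect one another, Shi and Li (2022) tested for the existence of a pathway in a directed acyclic graph, and Kundu, Chen and Song (2026) tested the effects of causally ordered mediators. In their discussion, He et al. (2024) asked whether adaptation to the null case can also reduce conservatism in such networks.

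Behind this lies a question that does not depend on the method: *how much power does a composite null really cost?* In a network there are exponentially many null cases, so the cost may be large.

The existing theory does not answer this question. The sharp boundaries of Ingster (1997) and Donoho and Jin (2004), and the path detection results of Arias-Castro et al. (2008), concern a null with no signal anywhere. A mediation null allows arbitrary signals, provided that they do not connect $S$ to $Y$. Neykov, Lu and Liu (2019) found, up to constants, the minimal edge strength for testing the connectivity of undirected graphical models. Gu, Li and Xu (2025) and the preprint arXiv:2612.36010 study how many measurements are needed to decide the connectivity of a noisy graph. To our knowledge, no earlier result gives a sharp boundary for this null, or describes how the evidence from many weak pathways accumulates.

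This paper provides both. Suppose that there are $J^\kappa$ pathways, each contributing noncentrality $2r\log J$ to each of its links. For pathway lengths allowed to grow slowly, we show that the critical value of $r$ is

$$
r^*(\kappa)=\begin{cases}
2-\kappa, & 0\le\kappa\le 1,\\
(1-\sqrt{\kappa-1})^2, & 1<\kappa\le 5/4,\\
3/2-\kappa, & 5/4<\kappa<3/2 .
\end{cases}\tag{1}
$$

Beyond $\kappa=3/2$, what matters is whether the total noncentrality exceeds $J^{3/2}$. For $0<\kappa<3/2$, the boundary lies strictly between that of the JS test and that of a test which knows the null case. Thus one part of the conservatism can be removed, and we give a test that removes it. The other part cannot be removed by any valid procedure.

Section 2 describes the model and two benchmarks. Section 3 introduces the test, and Section 4 states the detection boundaries. Section 5 discusses limitations. All proofs are in the Supplementary Material.

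*Notation.* We write $\Phi$ for the standard normal distribution function, $\|\cdot\|$ for the spectral norm, and $x_+=\max(x,0)$. The level $\omega\in(0,1)$ is fixed. Limits are taken as $J\to\infty$, and "with high probability" means with probability tending to one.

## 2. Hypothesis Tests of No Mediation Pathway

*Mediation Analysis Model.* Let $V_0=S$, let $V_1,\dots,V_J$ be the mediators in a known causal order, and let $V_{J+1}=Y$. We observe $n\ge J+2$ independent copies of

$$
V_v=\sum_{u<v}\beta_{uv}V_u+\epsilon_v,\qquad v=0,\dots,J+1,\tag{2}
$$

where the errors $\epsilon_v\sim N(0,\sigma_v^2)$ are independent and $J\ge3$. All coefficients and variances are unknown. An intercept and observed confounders can be projected out first, which only reduces $n$.

A *link* is a pair $e=(u,v)$ with $u<v$, other than $(0,J+1)$. The direct effect $\beta_{0,J+1}$ is unrestricted. The set $\mathcal E$ of links has at most $J^2$ elements, and at most $J$ links enter any node. A *pathway* is a directed path of links from $0$ to $J+1$. We test

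$$
H_0:\ \prod_{e\in P}\beta_e=0\quad\text{for every pathway }P.\tag{3}
$$

For a set $D\subset\{0,\dots,J\}$ containing $0$, the *cut* defined by $D$ is $C=\{(u,v)\in\mathcal E:u\in D,\ v\notin D\}$. Every pathway meets every cut. Conversely, under $H_0$ we may take $D$ to be the set of nodes reachable from $0$ through nonzero links. Hence $H_0$ holds exactly when $\beta$ vanishes on one of the $2^J$ cuts. These cuts are the null cases. For weights $w_e\ge0$, put

$$
\operatorname{flow}(w)=\min_C\sum_{e\in C}w_e .
$$

This is the maximum flow from $0$ to $J+1$ with capacities $w$.

*Alternative Hypotheses.* Let $\Sigma_v$ be the covariance matrix of $(V_0,\dots,V_{v-1})$. We measure the strength of a link by its noncentrality

$$
\mu_{uv}^2=\frac{n\beta_{uv}^2}{\sigma_v^2\,(\Sigma_v^{-1})_{uu}} .
$$

Its least squares $t$-statistic is then approximately normal with variance one and mean $\pm\mu_{uv}$. The next condition is used for power only.

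**Condition 1.** The correlation matrix of $(V_0,\dots,V_{J+1})$ has eigenvalues in $[\Lambda^{-1},\Lambda]$, for a fixed $\Lambda>1$.

Let $\mathcal A(k,\lambda,L)$ be the set of parameters that satisfy Condition 1 and admit a list of $k$ pathways, each with at most $L$ links, such that

$$
\mu_e^2\ge k_e\lambda^2\quad\text{for all }e\in\mathcal E.\tag{4}
$$

Here $k_e$ is the number of listed pathways containing $e$. For disjoint pathways, (4) says that all their links have $|\mu_e|\ge\lambda$. Overlaps and repetitions are allowed, and a shared link must be correspondingly stronger. No restriction other than Condition 1 is placed on the remaining links.

The *total noncentrality* is $\mathcal F=\operatorname{flow}(\mu^2)$. Under (4), $\mathcal F\ge k\lambda^2$.

*Two Benchmarks.* The JS test with a Bonferroni correction rejects $H_0$ if every link of some pathway has a two-sided $t$-test $p$-value of at most $\omega/|\mathcal E|$.

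The second benchmark knows which cut is to be tested. For a cut with order $J^2$ links and independent normal statistics, this is the problem of Ingster (1997) and Donoho and Jin (2004). With $k=J^\kappa$ and $\lambda^2=2r\log J$, their boundary is $r=(\sqrt2-\sqrt\kappa)^2$ for $\kappa\le1/2$, and $r=(1-\kappa)_+$ for $\kappa\geq1/2$. A chi-squared test on the known cut needs only $\mathcal F/J\to\infty$.

## 3. The Minimum Cut Test

The test counts moderately large statistics on each cut, as higher criticism does. It rejects when every cut shows an excess.

*Link Scores.* Let $T_{uv}$ be the $t$-statistic of $\beta_{uv}$ in the regression of $V_v$ on $V_0,\dots,V_{v-1}$. Let $a\ge1$ be the smallest number with

$$
\sum_{v=1}^{J+1}\Pr\{\chi^2_{n-v}/(n-v)<a^{-2}\}\le\omega/3,
$$

and put $Z_e=|T_e|/a$. For $\tau$ in the grid $\mathcal T=\{0,1,\dots,\lceil2\sqrt{\log J}\,\rceil\}$, define

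$$
\psi_\tau(x)=\min\{(|x|-\tau)_+,1\}^2,\qquad q_\tau=\mathrm E\,\psi_\tau(\xi),\quad \xi\sim N(0,1).
$$

With $\bar z=\Phi^{-1}\{1-\omega/(6J^2)\}$, the score of link $e$ is

$$
W_e=\begin{cases}\psi_\tau(Z_e)-q_\tau,& Z_e\le\bar z,\\ +\infty,& Z_e>\bar z.\end{cases}
$$

*The Statistic.* Scores can be negative, so a maximum flow algorithm cannot minimize their sum over cuts. We therefore add a correction $R\in\mathbb R^{\mathcal E}$ and charge for it in the Grothendieck norm

$$
\|R\|_G=\max\Big\{\sum_{(u,v)\in\mathcal E}R_{uv}\langle x_u,y_v\rangle:\ \|x_u\|\le1,\ \|y_v\|\le1\Big\}.
$$

Let $\|R\|_\square$ be the largest absolute sum of $R_{uv}$ over a product of a set of rows and a set of columns. Grothendieck's inequality gives (Alon and Naor, 2006)

$$
\|R\|_\square\le\|R\|_G\le8\|R\|_\square.\tag{5}
$$

Guédon and Vershynin (2016) used this inequality in a similar way for community detection. Our statistic is

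$$
U_\tau=\sup_{R:\,W+R\ge0}\{\operatorname{flow}(W+R)-\|R\|_G\}.
$$

It is the value of a semidefinite program with $O(J^2)$ variables. By (5),

$$
U_\tau\le\sum_{e\in C}W_e\quad\text{for every cut }C.\tag{6}
$$

*Test Procedure.* Put $\omega'=\omega/(3|\mathcal T|)$. The *minimum cut test* rejects $H_0$ if, for some $\tau\in\mathcal T$,

$$
U_\tau>c_\tau:=\min\big\{J^2q_\tau/\omega',\ (J^3q_\tau/\omega')^{1/2}\big\}.
$$

**Theorem 1 (Type I Error Control).** *For all $J\ge3$, all $n\ge J+2$ and every parameter of model (2) that satisfies $H_0$, the minimum cut test rejects with probability at most $\omega$.*

The rejection regions are nested in $\omega$, so they define a valid $p$-value. The test is also monotone: increasing any $|T_e|$ never turns a rejection into an acceptance.

## 4. Detection Boundaries

We say that a test *detects* a sequence of alternative classes if its smallest power over the class tends to one. The sequence is *undetectable* if, for all tests of level $\omega$ under $H_0$, the smallest power is at most $\omega+o(1)$.

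**Theorem 2 (Sharp Detection Boundary).** *Fix $\kappa\in[0,3/2)$, $r>0$ and $\gamma>\max(1,\kappa)$. Let $k=\lceil J^\kappa\rceil$, $\lambda^2=2r\log J$ and $n\ge J^\gamma$, and let $r^*$ be given by (1).*

*(i) If $r>r^*(\kappa)$, the minimum cut test detects $\mathcal A(k,\lambda,L)$ for every $L=J^{o(1)}$. When $\kappa>1$, no restriction on $L$ is needed.*

*(ii) If $r<r^*(\kappa)$, there is a finite $L_0(\kappa,r)$ such that $\mathcal A(k,\lambda,L)$ is undetectable for all $L\ge L_0$.*

In particular, (1) is the exact boundary whenever $L\to\infty$ and $L=J^{o(1)}$. The test attains it without knowing $k$, $\lambda$, $L$ or $\Lambda$.

**Proposition 3 (Boundary of the JS Test).** *In the setting of Theorem 2, let $L\to\infty$ with $L=J^{o(1)}$, and put $r_{\rm JS}(\kappa)=\{\sqrt2-\sqrt{(\kappa-1)_+}\}^2$. The JS test detects $\mathcal A(k,\lambda,L)$ if $r>r_{\rm JS}(\kappa)$. Its smallest power is at most $\omega+o(1)$ if $r<r_{\rm JS}(\kappa)$.*

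Table 1 compares the three boundaries. Since $\mu_e^2$ is proportional to $n$, ratios of entries are ratios of required sample sizes. With $J$ pathways, for example, the JS test needs twice as many observations as necessary.

*Table 1. Critical values of $r$. The last column is a limit from the left.*

| $\kappa$ | 0 | 1/2 | 1 | 5/4 | 3/2 |
|---|---|---|---|---|---|
| JS test | 2 | 2 | 2 | 0.84 | 0.5 |
| Best valid test | 2 | 1.5 | 1 | 0.25 | 0 |
| Known null case | 2 | 0.5 | 0 | 0 | 0 |

The next theorem places no lower bound on the strength of individual pathways.

**Theorem 4 (Total Noncentrality).** *Let $n\ge J^\gamma$ for a fixed $\gamma>3/2$.*

*(i) The minimum cut test detects the class of parameters that satisfy Condition 1 and $\mathcal F\ge J^{3/2}\log^2J$.*

*(ii) For any $3\le L\le\log J$, there are $k$ and $\lambda$ with*
$$
k\lambda^2\ge\tfrac1{20}\,(J/L)^{3/2}\,(J\log J)^{-1/(2L-4)}
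$$
*for which $\mathcal A(k,\lambda,L)$ is undetectable.*

Taking $L=\lfloor\log J\rfloor$ shows that the critical value of $\mathcal F$ lies between a constant multiple of $(J/\log J)^{3/2}$ and $J^{3/2}\log^2J$. Ignorance of the null case therefore costs a factor of about $\sqrt J$ in sample size. The cost is already polynomial for short pathways. With three mediators in series, $L=4$, part (ii) gives $J^{5/4}$ up to a logarithm.

**Remark 1.** For $\kappa\ge1$, formula (1) is the Ingster–Donoho–Jin boundary for $k/J$ signals among $J$ statistics. These are the numbers of active and candidate links at a *single* mediator.

The lower bound explains this. Divide the mediators into two hidden groups, with links only within groups. The exposure and the outcome are attached to different groups under the null, and to the same group under the alternative. Both networks contain many signals. To tell them apart, a test must follow group membership from one mediator to the next, using each mediator's own links.

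**Remark 2.** The first phase suggests a rule that needs no model. Suppose that valid $p$-values are available for the links, and let $h_{\mathcal E}=\sum_{i\le|\mathcal E|}1/i$. Reject if, for some $j$, there are $j$ link-disjoint pathways on which all $p$-values are at most $j\omega/(h_{\mathcal E}|\mathcal E|)$. Every cut then contains $j$ such $p$-values. Hommel's (1983) inequality, applied to the null cut, gives level $\omega$ under arbitrary dependence.

## 5. Discussion

Adaptation to the null case is only partly possible in a network. Pooling evidence across pathways improves on the JS test at first order. However, no uniformly valid test matches the benchmark that knows the null case, whether it uses a pretest, a bootstrap or estimated null proportions. The minimum cut test reaches the limit in polynomial time.

The results have limitations. They assume Gaussian errors, a known causal order and $n>J$. For each fixed $L$, the test has the power stated in Theorem 2, but the matching lower bound needs $L$ to be sufficiently large. The exact boundary for a given small $L$ remains open, as does the boundary for polynomially long pathways when $\kappa\le1$. A logarithmic gap remains in Theorem 4. Finally, the critical values come from moment inequalities. These suffice for the boundary but are conservative, and we have not studied finite-sample power numerically.

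---

# Supplementary Material

Section A proves Theorem 1. Sections B and C prove the upper and lower bounds in Theorems 2 and 4. Section D proves Proposition 3.

Let $\mathbf V_v$ be the $n\times v$ matrix of observations on $V_0,\dots,V_{v-1}$. Let $\mathcal G_v$ be the $\sigma$-field it generates, and put $G_v=\mathbf V_v^\top\mathbf V_v$. With $\hat\sigma_v$ the residual standard deviation, define $X_{uv}=T_{uv}\hat\sigma_v/\sigma_v$. By least squares theory,

$$
(X_{uv})_{u<v}\mid\mathcal G_v\ \sim\ N\{(m_{uv})_{u<v},\Gamma_v\},\qquad m_{uv}=\frac{\beta_{uv}}{\sigma_v\{(G_v^{-1})_{uu}\}^{1/2}},\tag{7}
$$

where $\Gamma_v$ is the correlation matrix associated with $G_v^{-1}$. Each $X_{uv}$ is $\mathcal G_{v+1}$-measurable, and $(n-v)\hat\sigma_v^2/\sigma_v^2\sim\chi^2_{n-v}$.

## A. Proof of Theorem 1

Fix a cut $C$ on which $\beta$ vanishes. By (7), each $X_{uv}$ with $(u,v)\in C$ is standard normal given $\mathcal G_v$.

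With probability at least $1-\omega/3$, all ratios $\hat\sigma_v/\sigma_v$ are at least $1/a$, and then $Z_e\le|X_e|$ for all $e$. With probability at least $1-\omega/3$, we have $|X_e|\le\bar z$ for all $e\in C$. On these two events, (6) gives

$$
U_\tau\le\Delta_\tau:=\sum_{e\in C}\{\psi_\tau(X_e)-q_\tau\}.
$$

Markov's inequality for $\sum_{e\in C}\psi_\tau(X_e)$ gives $\Pr(\Delta_\tau>J^2q_\tau/\omega')\le\omega'$.

Next, group the terms of $\Delta_\tau$ by the node $v$ that the link enters. The group sums are martingale differences. Each term has variance at most $q_\tau$, so a group of $d_v\le J$ terms has variance at most $d_v^2q_\tau$, whatever $\Gamma_v$ is. Hence $\mathrm E\Delta_\tau^2\le J|C|q_\tau\le J^3q_\tau$. Chebyshev's inequality gives $\Pr\{\Delta_\tau>(J^3q_\tau/\omega')^{1/2}\}\le\omega'$.

Thus $\Pr(\Delta_\tau>c_\tau)\le\omega'$. The total error is at most $2\omega/3+|\mathcal T|\omega'=\omega$. ∎

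## B. Proofs of the Upper Bounds

### B.1 Preliminary for the Proofs

Assume Condition 1 and $n\ge J^\gamma$ with $\gamma>1$. All estimates below are uniform in the parameters. By scale invariance, we may take the variables to have unit variance.

Standard bounds for Gaussian sample covariance matrices give a sequence $\delta\to0$ such that, with high probability,
$$(1-\delta)n\Sigma_v\preceq G_v\preceq(1+\delta)n\Sigma_v\quad\text{for all }v.$$
For each $v$, this inequality defines an event in $\mathcal G_v$. For large $J$ it implies

$$
(1-\delta)\mu_{uv}^2\le m_{uv}^2\le(1+\delta)\mu_{uv}^2,\qquad\|\Gamma_v\|\le2\Lambda^2.\tag{8}
$$

When it fails, replace $(X_{uv})_u$ by a new $N\{(\mu_{uv})_u,I\}$ vector and enlarge the filtration. This changes nothing with high probability, so we may assume that (7) and (8) hold surely.

Chi-squared tail bounds give a constant $a'=1+O\{(\log J/n)^{1/2}\}$, $a'\geq1$, such that with high probability

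$$
|X_e|/a'\le Z_e\le|T_e|\le a'|X_e|\quad\text{for all }e.\tag{9}
$$

Call a link *strong* if $\mu_e^2\ge25\log J$, and call a cut *weak* if it contains no strong link. With high probability, $\max_e|X_e-m_e|\le\sqrt{5\log J}$. Since $5-\sqrt5>2$ and $\bar z=\{2+o(1)\}\sqrt{\log J}$, every strong link then has $W_e=\infty$.

For a given $\tau\ge0$, write $q=q_\tau$ and

$$
\tilde\psi(x)=\psi_\tau(x/a'),\quad \tilde q=\mathrm E\tilde\psi(\xi),\quad\Psi_e=\tilde\psi(X_e),\quad\pi_{uv}=\mathrm E(\Psi_{uv}\mid\mathcal G_v).
$$

The function $m\mapsto \mathrm E\tilde\psi(m+\xi)$ is even and increases in $|m|$, so $\pi_e\ge\tilde q$.

**Lemma 5.** *Let $\theta_{uv}\in[0,1]$ be $\mathcal G_v$-measurable, and put $A=8\Lambda^2$. For $0<t\le1$ and $y>0$,*
$$
\Pr\Big\{\Big|\sum_e\theta_e(\Psi_e-\pi_e)\Big|>t\sum_e\theta_e\pi_e+\frac{Ay}{t}\Big\}\le2e^{-y}.
$$

*Proof.* We use Herbst's argument for self-bounding functions (Boucheron, Lugosi and Massart, 2013). Condition on $\mathcal G_v$, and regard $F=\sum_u\theta_{uv}\Psi_{uv}$ as a function of a standard normal vector. It is bounded and Lipschitz. Since $\tilde\psi'^{\,2}\le4\tilde\psi$ almost everywhere, $|\nabla F|^2\le4\|\Gamma_v\|F\le AF$.

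The Gaussian logarithmic Sobolev inequality states that $\operatorname{Ent}(f^2)\le2\mathrm E|\nabla f|^2$. Apply it to $f=e^{sF/2}$. With $H(s)=\log\mathrm Ee^{sF}$, it gives $\{H(s)/s\}'\le AH'(s)/2$. Integrating between $0$ and $s$ yields $(1-As/2)H(s)\le s\,\mathrm EF$, for either sign of $s$. Hence
$$H(s)\le(s+As^2)\,\mathrm EF\quad\text{for }|s|\le1/A.$$

Iterating over $v$ shows that $\exp\{s\sum_e\theta_e(\Psi_e-\pi_e)-As^2\sum_e\theta_e\pi_e\}$ has mean at most one. Apply Markov's inequality with $s=\pm t/A$. ∎

Define
$$B_e=(1-\tilde q/\pi_e)\Psi_e\ge0,\qquad s_\tau=\min(J^2q,\ J^{3/2}q^{1/2}).$$

**Lemma 6.** *Suppose that for some $\tau=\tau_J\in\mathcal T$,*
$$
\min_{C\ \mathrm{weak}}\ \sum_{e\in C}B_e\Big/\big(s_\tau\sqrt{\log J}\big)\to\infty\quad\text{in probability}.
$$
*Then the minimum cut test rejects with high probability.*

*Proof.* Take $R_e=q-\tilde q\,\Psi_e/\pi_e$. By (9), $W_e+R_e\ge B_e$ with high probability, so $R$ is feasible. Cuts that are not weak have infinite capacity. Since $c_\tau\le s_\tau/\omega'=O(s_\tau\sqrt{\log J})$, it suffices to show that $\|R\|_G=O_P(s_\tau)$.

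If $q<1/J$, then $\mathrm E\|R\|_G\le\sum_e\mathrm E|R_e|\le2J^2q=2s_\tau$.

If $q\ge1/J$, write $R_e=(q-\tilde q)+\theta_e(\pi_e-\Psi_e)$ with $\theta_e=\tilde q/\pi_e$. For the first part, a change of variables gives
$$
0\le q-\tilde q\le\tfrac12(a'^2-1)\,\mathrm E\{\xi^2\psi_\tau(\xi)\}.
$$
Splitting at $\xi^2=10\log J$ shows that the expectation is $O(q\log J)$. Therefore
$$J^2(q-\tilde q)=O(J^2q\,n^{-1/2}\log^{3/2}J)=o(s_\tau).$$

For the second part, apply Lemma 5 to each of the $4^{J+1}$ products of a row set and a column set, with $t=(Jq)^{-1/2}$ and $y=2J$. Because $\sum_e\theta_e\pi_e\le J^2q$, with high probability all these sums are at most $(1+2A)s_\tau$ in absolute value. Now use (5). ∎

We also apply Lemma 5 to each of the $2^J$ cuts, with $\theta_e=1-\tilde q/\pi_e$, $t=1/2$ and $y=J$. With high probability,

$$
\sum_{e\in C}B_e\ge\frac12\sum_{e\in C}(\pi_e-\tilde q)-2AJ\quad\text{for every cut }C.\tag{10}
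$$

### B.2 Proof of Theorem 2(i)

By (4), a link that is not strong lies on at most $25/(2r)$ listed pathways. Hence any $j$ of the listed pathways cross a weak cut in at least $2rj/25$ distinct links. Each of these has $|\mu_e|\ge\lambda$.

*Case 1: $\kappa=0$.* Here $r>2$. Each link of a listed pathway has $|X_e|>a'\bar z$ with probability at least $1-J^{-c}$, for some $c>0$. As $L=J^{o(1)}$, with high probability all its scores are infinite. Then $U_\tau=\infty$.

*Case 2: $0<\kappa\le1$.* Choose $x>0$ with $2-\kappa<x^2<\min(r,2)$, and put $\tau=\lfloor x\sqrt{2\log J}\rfloor$. Then $s_\tau\le J^{2-x^2+o(1)}$.

Each link of a listed pathway has $\Psi_e=1$ with conditional probability at least $1-J^{-c}$, and then $B_e\ge1/2$ for large $J$. By Markov's inequality, with high probability at least $k/2$ listed pathways have $B_e\ge1/2$ on all their links. Every weak cut then has $\sum_{e\in C}B_e\ge rk/50$. Since $\kappa>2-x^2$, Lemma 6 applies.

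*Case 3: $1<\kappa<3/2$.* The alternative class shrinks as $r$ grows, so we may assume $r^*(\kappa)<r<1$. Put $x=\min(2\sqrt r,1)$ and $\tau=\lfloor x\sqrt{2\log J}\rfloor$. Then $\tilde q=J^{-x^2+o(1)}$ and $s_\tau\le J^{(3-x^2)/2+o(1)}$.

If $|\mu_e|\ge\lambda$, then $\pi_e\ge J^{-(x-\sqrt r)^2+o(1)}$, which is of larger order than $\tilde q$. Thus every weak cut satisfies
$$\sum_{e\in C}(\pi_e-\tilde q)\ge J^{\kappa-(x-\sqrt r)^2+o(1)}.$$
Since $(3-x^2)/2\ge1$, by (10) and Lemma 6 it suffices that
$$
\kappa-(x-\sqrt r)^2>(3-x^2)/2.
$$

If $r\le1/4$, this reads $r>3/2-\kappa$. It holds because $r^*(\kappa)<1/4$ forces $\kappa>5/4$. If $r>1/4$, it reads $\kappa-1>(1-\sqrt r)^2$. This follows from (1) when $\kappa\le5/4$, and from $(1-\sqrt r)^2<1/4$ otherwise. The length $L$ was not used in this case. ∎

### B.3 Proof of Theorem 4(i)

Take $\tau=0$, so that $s_\tau\le J^{3/2}$. For $0\le m\le1$ and $0\le z\le2$, the derivative in $m$ of $\Pr(|m+\xi|>z)$ is $\Phi'(z-m)-\Phi'(z+m)\ge czm$. Integrating over $m$, and against $\mathrm d\tilde\psi(z)$, gives
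$$\pi_e-\tilde q\ge c'\min(\mu_e^2,1).$$
On a weak cut, therefore,
$$\sum_{e\in C}(\pi_e-\tilde q)\ge \frac{c'\mathcal F}{25\log J}\ge \frac{c'}{25}J^{3/2}\log J.$$
Apply (10) and Lemma 6. ∎

## C. Proofs of the Lower Bounds

We first work with independent observations $X_e^\circ\sim N(\nu_e,1)$ and construct two priors on $\nu$, indexed by $h\in\{+,-\}$. Section C.3 transfers the result to model (2).

### C.1 Two Priors

Arrange mediators in consecutive layers $0,\dots,K$, each containing $b$ *modules*. A module has $g$ entries and $g$ exits. If $g=1$, it is a single mediator that serves as both. If $g>1$, it consists of $g$ entries, one hub and $g$ exits, in this causal order. Unused mediators are isolated.

Label the modules in layer $0$ by $+$ and those in layer $K$ by $h$. Give all other modules independent fair signs. There are two kinds of links.

- *Fixed links* have $\nu_e=\lambda'\sqrt d$. They join $S$ to the entries of layer $0$, and the exits of layer $K$ to $Y$. When $g>1$, they also join each entry to its hub and each hub to its exits.
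- *Candidate links* join each exit of a layer to each entry of the next layer. If the two modules have the same label, the link is *active* with probability $\varepsilon$, and then $\nu_e=\pm\lambda'$ with a fair sign. These choices are independent given the labels.

All other $\nu_e$ are zero. Each module outside layer $K$ sends $N=bg^2$ candidate links to the next layer. We use three choices of parameters.

**(a)** For Theorem 2 with $\kappa<1$: $b=\lceil3k\log^2J\rceil$, $d=1$ and $g=\lfloor J/\{3(K+1)b\}\rfloor$.

**(b)** For Theorem 2 with $\kappa\ge1$: $g=1$, $b=\lfloor J/(K+1)\rfloor$ and $d=\lceil3k/b\rceil$.

In (a) and (b), $K$ is a constant, $\lambda'^2=2r'\log J$ for a fixed $r'>r$, and $\varepsilon=72\,d\log J/N$. Thus $\varepsilon g^2\le1$ for large $J$, and

$$
\varepsilon=J^{\kappa-2+o(1)},\qquad N=J^{\max(2-\kappa,1)+o(1)}.\tag{11}
$$

**(c)** For Theorem 4: $K=L-2$, $g=1$, $b=\lfloor J/(K+1)\rfloor$, $d=\lceil b/3\rceil$, $\varepsilon=1$ and $\lambda'^4=(2b)^{-1}(J\log J)^{-1/K}$.

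**Lemma 7.** *If $h=-$, then $\nu$ vanishes on a cut. If $h=+$, then with high probability there are $\lceil b/3\rceil d$ pathways with $\nu_e^2\ge k_e\lambda'^2$ for all $e$. They have $3K+4$ links in case (a), and $K+2$ links in cases (b) and (c). Under both priors, $\sum_e\nu_e^2=o_P(n)$.*

*Proof.* If $h=-$, no nonzero link leaves the set formed by $S$ and the modules labelled $+$.

Let $h=+$ and $b'=\lceil b/3\rceil$. By Hoeffding's inequality, with high probability we can select $b'$ modules labelled $+$ in every layer. We claim that the active links between consecutive selected sets contain $d$ disjoint perfect matchings. In case (c), this holds because the bipartite graph is complete.

In cases (a) and (b), each pair of selected modules is joined independently, with probability at least $\varepsilon g^2/2$. Give each joined pair one of $d$ colours at random. Each colour class is a random bipartite graph with edge probability $p\ge12\log J/b'$. By Hall's theorem, if it has no perfect matching, then there are sets on the two sides, of total size $b'+1$, with no edge between them. Summing over the smaller size $j$, this has probability at most
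$$
2\sum_{j\ge1}b'^{\,2j}e^{-pjb'/2}=O(J^{-4}).
$$
A union bound over the $Kd$ classes proves the claim.

Concatenate the matchings of each colour through the modules. This gives $b'd$ pathways, which use each candidate link at most once and each fixed link at most $d$ times.

Finally, there are at most $2J$ fixed links, and the expected number of active links is at most $KbN\varepsilon=O(Jd\log J)$. Hence $\sum_e\nu_e^2=O_P(\lambda'^2dJ\log J)$. The quantity $\lambda'^2dJ\log J$ is $J^{\max(1,\kappa)+o(1)}$ in (a) and (b), and at most $J^{3/2+o(1)}$ in (c). ∎

### C.2 The Two Priors Are Indistinguishable

For a candidate link, let $I_e$ indicate that its two modules have the same label. Given the labels, the observations are independent. The law of $X_e^\circ$ is $P_0=N(0,1)$ if $I_e=0$, and
$$P_1=(1-\varepsilon)P_0+\tfrac\varepsilon2\{N(\lambda',1)+N(-\lambda',1)\}$$
if $I_e=1$. Let $\eta=\int(\sqrt{p_1}-\sqrt{p_0})^2$, where $p_0$ and $p_1$ are the densities.

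The next lemma is an instance of the information percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). We include the argument for completeness.

**Lemma 8.** *If $\eta\le1$, the total variation distance between the laws of $X^\circ$ under the two priors satisfies $\mathrm{TV}^2\le2b(2N\eta)^K$.*

*Proof.* Put $p_t=(1-t)p_0+tp_1$. The Cauchy–Schwarz inequality gives $(\sqrt{p_0}+\sqrt{p_1})^2\le p_t/\{t(1-t)\}$. Hence
$$
\frac{\partial^2}{\partial t^2}\mathrm{KL}(p_t\,\|\,p_s)=\int\frac{(p_1-p_0)^2}{p_t}\le\frac{\eta}{t(1-t)}.
$$
The divergence between Bernoulli laws with means $t$ and $s$ has second derivative $1/\{t(1-t)\}$. Both divergences vanish to first order at $t=s$. So the first is at most $\eta$ times the second.

Let $h$ be a fair sign. Let $O$ be any collection of observations such that the law of $X^\circ_e$, given $O$ and the labels, depends only on $I_e$. Averaging the last inequality gives a bound on mutual information:
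$$I(h;X_e^\circ\mid O)\le\eta\,I(h;I_e\mid O).$$
The right side is the information in an observation that reveals $I_e$ with probability $\eta$ and reveals nothing otherwise. By the chain rule, we may replace the $X_e^\circ$ on candidate links by such observations, one at a time, without decreasing the information about $h$. The other links carry no information.

Suppose that no undirected path of revealed candidate links joins a module of layer $0$ to a module of layer $K$. Reverse the labels of layer $K$ and of all modules connected to it. This maps one prior to the other and preserves every revealed $I_e$, so the revealed values are independent of $h$.

A connecting path begins with a self-avoiding path of $K$ links from layer $0$. The expected number of such revealed paths is at most $b(2N\eta)^K$. Thus $I(h;X^\circ)\le b(2N\eta)^K\log2$. Pinsker's inequality gives $\mathrm{TV}^2\le2I(h;X^\circ)$. ∎

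We now show that $\mathrm{TV}\to0$. In case (c),
$$\eta\le\chi^2(P_1\|P_0)=\cosh(\lambda'^2)-1\le\lambda'^4,$$
so $b(2N\eta)^K\le1/\log J$.

In cases (a) and (b), take $r<r'<r^*(\kappa)$. Write $p_1/p_0=1+\varepsilon(\ell-1)$, and use $(\sqrt{1+z}-1)^2\le\min(|z|,z^2)$. For any $t\in[0,1]$, convexity gives
$$
\eta\le\varepsilon^2+\varepsilon^{1+t}\,\mathrm E_{P_0}\ell^{1+t}\le2\varepsilon^{1+t}J^{t(1+t)r'}.
$$
By (11), $N\eta\le J^{f(t)+o(1)}$, where
$$f(t)=\max(2-\kappa,1)-(1+t)(2-\kappa)+t(1+t)r'.$$
In each phase, $f$ takes a negative value.

- If $\kappa\le1$, then $f(t)=t\{(1+t)r'-(2-\kappa)\}<0$ for small $t>0$.
- If $1<\kappa\le5/4$, put $y=\sqrt{\kappa-1}$ and $t=y/(1-y)$. Then $f(t)=y\{r'/(1-y)^2-1\}<0$.
- If $\kappa>5/4$, then $f(1)=2(r'+\kappa-3/2)<0$.

Choose a constant $K>1/|f(t)|$. Then $b(2N\eta)^K\to0$.

### C.3 Transfer to the Structural Equation Model

Fix $\zeta\in(0,1/2]$, with $r'/(1+\zeta)>r$ in cases (a) and (b). Put $n'=(1+\zeta)n$. Given $\nu$, define the parameters of (2) by $\sigma_v=1$ and $\beta_e=\nu_e/\sqrt{n'}$, with no direct effect.

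By Lemma 7, the coefficient matrix has Frobenius norm $o_P(1)$. So the covariance matrix of $(V_0,\dots,V_{J+1})$ is $I+o_P(1)$ in spectral norm. Condition 1 therefore holds with high probability, and $\mu_e^2=\{1+o_P(1)\}\nu_e^2/(1+\zeta)$ uniformly in $e$.

The prior with $h=-$ is supported on $H_0$. The prior with $h=+$ gives probability $1-o(1)$ to the required alternative class. In cases (a) and (b) this follows from $b'd\ge k$, with $L_0=3K+4$. In case (c), $b\ge J/L$ for large $J$, so
$$b'd\,\lambda'^2\ge\tfrac1{13}(J/L)^{3/2}(J\log J)^{-1/(2K)}.$$
We then take $k=b'd$ and $\lambda^2=13\lambda'^2/20$, noting that $13/20<1/(1+\zeta)$.

It remains to generate the data from $X^\circ$ without knowing $\nu$. Add an independent $X^\circ_{0,J+1}\sim N(0,1)$, and draw the column of exposures from $N(0,I_n)$. Suppose that the columns in $\mathbf V_v$ have been generated. If $\|\mathbf V_v\|^2>n'$, stop. Otherwise let the next column be
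$$
\mathbf V_v\,(X^\circ_{uv})_{u<v}/\sqrt{n'}+(I_n-\mathbf V_v\mathbf V_v^\top/n')^{1/2}\,\xi_v,
$$
where $\xi_v\sim N(0,I_n)$ is independent of everything else. Given $\nu$ and the earlier columns, this has law $N\{\mathbf V_v(\beta_{uv})_{u<v},I_n\}$, exactly as in (2).

The generated sample can therefore be coupled with a true sample so that they agree unless $\|\mathbf V_{J+1}\|^2>n'$. That event has probability $o(1)$ under either prior, because $J/n\to0$ and the covariance matrix tends to $I$.

By Section C.2, the two laws of the true sample are within $o(1)$ in total variation. A test of level $\omega$ thus has average power at most $\omega+o(1)$ under the prior with $h=+$. This proves Theorems 2(ii) and 4(ii). ∎

## D. Proof of Proposition 3

A link is significant when $|T_e|$ exceeds a critical value of size $\{2+o(1)\}\sqrt{\log J}$. If $r>2$, the argument of Case 1 in Section B.2 shows that the JS test rejects with high probability.

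Let $\kappa>1$ and $r_{\rm JS}(\kappa)<r\le2$. Choose $x>\sqrt2$ with $\kappa-(x-\sqrt r)^2>1$, and put $\tau=x\sqrt{2\log J}$. The bound (10) holds for this $\tau$ too. As in Case 3, with high probability every weak cut has $\sum_{e\in C}B_e>0$, and so contains a significant link. Strong links are also significant with high probability. Every cut then contains a significant link, so a pathway of significant links exists.

Now let $r<r'<r_{\rm JS}(\kappa)$. Use the prior with $h=+$ in case (a) or (b), embedded as in Section C.3. Lemma 7 and the embedding hold for any $r'>r$, so this prior concentrates on the alternative class.

With probability at least $1-\omega$, no zero link is significant. Rejection then requires a sequence of $K$ active and significant candidate links through consecutive layers. There are $bN^K$ candidate sequences, and each is active with probability at most $\varepsilon^K$.

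The links of a sequence enter distinct nodes. By (7)–(9), outside an event of probability $o(1)$, significance requires $|X_e|\ge\{2-o(1)\}\sqrt{\log J}$. For each active link, this has conditional probability at most $J^{-(\sqrt2-\sqrt{r'})^2+o(1)}$. By (11), the rejection probability is at most
$$
\omega+o(1)+b\,J^{K\{(\kappa-1)_+-(\sqrt2-\sqrt{r'})^2+o(1)\}}.
$$
The last term tends to zero for a sufficiently large constant $K$. ∎
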